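# Walking Among Malicious Clients: Privacy Amplification by Network Shuffling with Cover Traffic

Claude

*Autonomous unpublished manuscript*

## Abstract

Network shuffling replaces the trusted shuffler of differential privacy by random walks on the clients' communication graph. Wu, Ohrimenko and Wirth (2022) showed that it matches the amplification bound of a trusted shuffler, provided that all clients follow the protocol, none colludes with the curator, and the traffic is unobserved. We show that on bounded-degree regular expanders, any constant fraction of clients can destroy the amplification by colluding with the curator and dropping messages, even onion-encrypted ones.

We then give a protocol that needs none of the three provisos. It uses CCA-secure public-key encryption, and clients must know the graph and each other's keys. The adversary controls the curator, every link, and any fixed set of clients whose complement has stationary mass $h$. On any graph with spectral gap $\alpha$, the protocol takes $O(\alpha^{-1}h^{-2}\ln(n/\delta))$ rounds. For every $\varepsilon_0$-local randomizer with finite range and $e^{\varepsilon_0}\ln(2/\delta)$ at most a small constant times $hn$, it is computationally
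$$\Big(O\big((1-e^{-\varepsilon_0})\sqrt{e^{\varepsilon_0}\ln(2/\delta)/(hn)}\big),\;O(\delta)\Big)\text{-differentially private.}$$
This is the bound for a trusted shuffler with $hn$ honest clients. When nobody deviates, the output is $\delta$-close to that of a trusted shuffler. The protocol never tests for lost messages and never aborts. Its cost is cover traffic: on regular expanders, with constant $h$ and $\delta=n^{-O(1)}$, each client launches $O(\log n)$ cover messages, which is optimal for protocols of this form.

## 1 Introduction

Local differential privacy removes the need to trust a curator, at a high price in accuracy. Shuffling recovers much of the loss [1, 2, 3]. Feldman, McMillan and Talwar [4] proved that a uniformly permuted list of $n$ reports from an $\varepsilon_0$-local randomizer is $(O((1-e^{-\varepsilon_0})\sqrt{e^{\varepsilon_0}\ln(1/\delta)/n}),\delta)$-differentially private. The trust has now moved to whoever performs the permutation.

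**Network shuffling.** Liew et al. [5] proposed that each report instead take a random walk among the clients. Wu, Ohrimenko and Wirth [6] proved that about $\alpha^{-1}\log n$ steps give the bound of [4] on any graph with spectral gap $\alpha$. Their model assumes that no client colludes with the curator, that every client is faithful to the protocol, and that the traffic is hidden. So one trusted party is replaced by $n$ clients who must all behave.

Misbehaving clients pose a problem that encryption does not solve. A report hides in a crowd of other reports, and those reports travel through relays that can discard them. Distributed mix networks usually respond by detecting the loss, using checkpoint messages or proofs of correct shuffling, and then aborting (see Section 7).

> **Research Question:** *Can random walks on an arbitrary graph amplify privacy as well as a trusted shuffler when the curator, the links and most of the clients are malicious?*

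**Our Contributions.** They can, if the walks are onion-encrypted and every client starts a few cover walks in every round.

1. *A reduction to a trusted shuffler* (Theorem 4.2). Whatever an efficient adversary learns about an honest client can be simulated from a trusted shuffle of that client's message with a constant fraction of all honest cover messages. This holds however the adversary drops, delays, replays, alters or injects packets.
2. *Amplification with unchanged output* (Theorem 4.1). For pure local randomizers with finite range, we obtain the bound of [4] with $hn$ clients, where $h$ is the stationary mass of the honest set. The honest clients need not be connected to each other. For constant $h$ and $\delta=n^{-O(1)}$ the protocol takes $O(\alpha^{-1}\log n)$ rounds, as in [6]. The subsampling bound of [6] also carries over (Corollary 5.1).
3. *Necessity of cover traffic* (Theorems 6.1 and 6.2). Without cover, any constant fraction of colluding clients can expose a report on a bounded-degree regular expander. Against an adversary that controls the links of a regular graph, polynomial amplification needs $\Omega(\log n)$ cover walks per client.

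The main difficulty is that the adversary chooses what to drop after seeing the traffic. We bound its posterior by a system of weights that move from onions to newly launched cover onions. These weights are defined without the adversary, and dropping cannot raise the posterior above their conditional expectation. What remains is a question about independent random walks.

The results have costs and limits. Senders choose their own routes, so they must know the graph and the public keys. On a regular graph, a $T$-round execution sends $O(T)$ times as many packets as plain network shuffling. Corruptions are static, and our constants are large and not optimized. Under attack we guarantee privacy only, since an adversary that controls the links can always suppress the output.

**Organization.** Section 2 defines the adversary and the protocol, and Section 3 collects standard tools. Section 4 proves the main theorems. Section 5 treats subsampling and histograms. Section 6 gives the attacks, and Section 7 discusses earlier work.

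## 2 Model Description

There are $n\ge2$ clients, who form the vertices of a graph $G$, and a curator. Client $v$ holds $x_v\in\mathcal X$. A randomizer $\mathcal R:\mathcal X\to\mathcal Y$ with $\mathcal Y$ finite is an *$\varepsilon_0$-local randomizer* if $\mathcal R(y|x)\le e^{\varepsilon_0}\mathcal R(y|x')$ for all $x,x',y$.

Walks follow a public reversible Markov kernel $P$ on $G$, with stationary distribution $\pi>0$. Its spectral gap $\alpha>0$ is one minus the largest modulus of a nontrivial eigenvalue. Put
$$N=1/\min_v\pi_v,\qquad c_v=\lceil N\pi_v\rceil,\qquad c=\sum_v c_v\in[N,2N].$$
For the simple random walk on a connected non-bipartite graph, $N\le n^2$ and $\alpha\ge n^{-O(1)}$ [7]. If $\pi$ is uniform, as on a regular graph or for a Metropolis walk, then $N=n$ and $c_v=1$.

**Encryption.** Each client has a key pair for a perfectly correct IND-CCA2 encryption scheme whose ciphertexts are a fixed number of bits longer than the plaintexts. All clients know the public keys. All sizes and sampling times are polynomial in the security parameter, and $\mathrm{negl}$ denotes a negligible function of it.

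**The Protocol.** The protocol $\mathcal A_{\rm cover}$ runs in synchronous rounds $0,\dots,T$. It is specified by *signal* distributions $\sigma_x$ for $x\in\mathcal X$ and a *cover* distribution $\nu$. These are distributions on a finite set of equal-length payloads, which includes an empty payload $\bot$.

To *launch an onion* in round $t$, client $v$ samples a walk $v=X_t,X_{t+1},\dots,X_T$ from $P$, called the route. It lets $p_T$ be the payload and computes the packets
$$p_s=\big(X_{s+1},\ \mathrm{Enc}_{X_{s+1}}(s+1,\,p_{s+1})\big),\qquad s=T-1,\dots,t.$$
Sending $p_s$ means giving its ciphertext to $X_{s+1}$ if $s<T$, and giving $p_T$ to the curator if $s=T$. All packets of one round have the same length.

> **Algorithm 1: Client $v$ in $\mathcal A_{\rm cover}$**
>
> 1. In round $0$, launch an onion with payload drawn from $\sigma_{x_v}$, and send its packet.
> 2. In each round $t=1,\dots,T$:
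>    - Remove duplicates among the received ciphertexts and decrypt the rest. Keep $p$ from each well-formed plaintext $(t,p)$.
>    - Launch $c_v$ cover onions with independent payloads from $\nu$.
>    - Send the kept packets and the new packets in uniformly random order.

**The Adversary.** Before keys are generated, the adversary corrupts the curator and all clients outside a set $H$. We write $h=\pi(H)$. The adversary runs in polynomial time, sees every packet, and decides what each client receives in each round. At the end it outputs a bit.

**Definition 2.1 (Privacy against a malicious adversary).** The protocol is *$(\varepsilon,\delta)$-private* if, for every such adversary, every $u\in H$, and all datasets $x,x'$ that differ only at $u$,
$$\Pr[\text{output }1\text{ on }x]\le e^\varepsilon\Pr[\text{output }1\text{ on }x']+\delta+\mathrm{negl}.$$

This is computational differential privacy [8]. The protocol does not depend on $H$. A lower bound on $h$ is needed only to choose $T$.

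## 3 Preliminaries

### 3.1 Privacy Blanket

Following Balle et al. [3], the *blanket* of $\mathcal R$ is $\omega(y)=\inf_x\mathcal R(y|x)$, and its mass is $\gamma=\sum_y\omega(y)$. For an $\varepsilon_0$-local randomizer,
$$0\le\mathcal R(y|x)-\omega(y)\le(e^{\varepsilon_0}-1)\,\omega(y),\qquad \gamma\ge e^{-\varepsilon_0}.\tag{1}$$
With probability $\gamma$, a report is therefore a sample from $\omega/\gamma$, whatever the datum.

### 3.2 Random Walk

Means $\langle f\rangle$, norms $\|f\|$ and variances of functions on $[n]$ are taken in $L^2(\pi)$. By reversibility, one step of the walk sends a density $f$ to $Pf$. Moreover,
$$\operatorname{Var}(Pf)\le(1-\alpha)^2\operatorname{Var}f,\qquad \|Pf\|^2\le\|f\|^2-\alpha\operatorname{Var}f.\tag{2}$$

**Fact 3.1 (Hitting a set [9]).** On a regular graph with spectral gap $\alpha$, a stationary walk avoids a given set of density $\beta$ at $k$ consecutive times with probability at most $(1-\alpha\beta)^k$.

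### 3.3 Concentration

**Fact 3.2 (Bernstein and Chernoff).** Let $S$ be a sum of independent random variables.

1. Suppose they are centered, bounded by $a$ in absolute value, and have total variance at most $s^2$. Then $\Pr[S>\sqrt{2s^2\Lambda}+2a\Lambda/3]\le e^{-\Lambda}$ for all $\Lambda>0$.
2. Suppose they lie in $[0,a]$ and $\mathbb ES=\mu$. Then for $\tau\in(0,1)$, $\Pr[S\le(1-\tau)\mu]\le e^{-\tau^2\mu/(2a)}$ and $\Pr[S\ge(1+\tau)\mu]\le e^{-\tau^2\mu/(3a)}$.

## 4 Privacy Amplification of Network Shuffle with Cover Traffic

Fix $\delta\in(0,1)$ and put $\Lambda=\ln(2/\delta)$. Let $C_0$ and $C_1$ be sufficiently large absolute constants. In Sections 4 and 5 we assume
$$T\ \ge\ \frac{C_0}{\alpha h^2}\ln\frac{N}{\alpha\delta}.\tag{3}$$

To run a local randomizer $\mathcal R$, we move its blanket into the cover traffic. For $y\in\mathcal Y$, set
$$\sigma_x(y)=\mathcal R(y|x)-\omega(y),\qquad \nu(y)=\frac{n}{2cT}\,\omega(y),\tag{4}$$
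and put the remaining mass of each distribution on $\bot$. The curator discards every $\bot$. If fewer than $n$ reports remain, it adds independent samples from $\omega/\gamma$ until there are $n$.

**Theorem 4.1 (Privacy Amplification by $\mathcal A_{\rm cover}$).** Let $\mathcal R$ be an $\varepsilon_0$-local randomizer with finite range. Assume (3), (4) and $e^{\varepsilon_0}\Lambda\le hn/C_1$.

(a) The protocol is $(\varepsilon,5\delta)$-private against a malicious adversary, where
$$\varepsilon=O\left(\sqrt{\frac{(1-\gamma)(e^{\varepsilon_0}-1)\Lambda}{hn}}+\frac{(e^{\varepsilon_0}-1)\Lambda}{hn}\right)=O\left((1-e^{-\varepsilon_0})\sqrt{\frac{e^{\varepsilon_0}\Lambda}{hn}}\right).\tag{5}$$

(b) If nobody deviates, the curator's multiset is within total variation distance $\delta$ of the multiset $\{\mathcal R(x_1),\dots,\mathcal R(x_n)\}$.

Part (a) follows from a reduction that holds for arbitrary payload distributions. Let $\mathrm{Shuf}_M(\sigma,\nu)$ be a uniformly permuted list of one sample from $\sigma$ and $M-1$ samples from $\nu$, all independent.

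**Theorem 4.2 (Reduction to a Trusted Shuffler).** Assume (3), and let $M=\lfloor hNT/2^{14}\rfloor$. Fix an adversary, a client $u\in H$, and the data of the other clients. There is a randomized map $\mathrm{Sim}$ such that, for every $x_u$,
$$\big|\Pr[\text{the adversary outputs }1]-\Pr[\mathrm{Sim}(\mathrm{Shuf}_M(\sigma_{x_u},\nu))=1]\big|\le\delta+\mathrm{negl}.$$

Since $hN\ge1$ and $C_0$ is large, $M\ge hNT/2^{15}$. Hence
$$cT/M\le 2^{16}/h.\tag{6}$$

The proof has three steps. Section 4.1 removes the cryptography and computes the adversary's posterior. Section 4.2 shows that this posterior is spread out under every dropping strategy. Section 4.3 builds the simulator from this fact. We then deduce Theorem 4.1 in Section 4.4.

### 4.1 The Ideal Experiment

Call the onion that $u$ launches in round $0$ the *target*. The target and the cover onions of honest clients are *protected*.

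A *leg* from client $v$ in round $t$ is a walk started at $v$ at time $t$ and stopped at its first visit to $H$ at a time in $\{t+1,\dots,T\}$. If there is no such visit, the leg runs until time $T$ and is called *final*. In particular, legs from round $T$ are final.

The ideal experiment contains only the protected onions, and the adversary knows them only by *handles*.

- In round $0$, client $u$ emits one handle, which carries the target.
- In round $t\ge1$, the adversary chooses which of the handles whose legs reach $H$ at time $t$ are *delivered*. The others are *dropped*.
- Each $v\in H$ then takes the onions delivered to it and adds $c_v$ cover onions. It assigns them to fresh handles by a hidden uniform permutation.
- Every emitted handle receives an independent leg. The adversary sees this leg at once. If the leg is final, it also sees the payload.

The *view* consists of the adversary's coins and everything shown to it. An ideal adversary may be computationally unbounded.

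**Lemma 4.3.** For every adversary against $\mathcal A_{\rm cover}$ and all data of the clients other than $u$, there is an ideal adversary whose probability of outputting $1$ is the same up to $\mathrm{negl}$, for every $x_u$.

The proof is a standard hybrid argument, given in Appendix A. From now on we fix an ideal adversary and its coins.

In the *reference experiment*, the target's payload is drawn from $\nu$, like every other payload. Expectations in Sections 4.1–4.3 refer to this experiment. We assume there that $\nu$ has full support. The general case follows by continuity, because the laws of the ideal and simulated views are polynomials in $\nu$.

Give each handle $j$ a number $q_j$ as follows. The first handle has $q_j=1$. If a client emits $k$ handles in some round, each gets $1/k$ of the total $q$ of the handles delivered to that client in that round. Thus $q_j$ is known before the leg and payload of $j$ are shown, and $\sum_{j\text{ final}}q_j\le1$. Let $Z_j$ be the payload shown for a final handle $j$.

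**Lemma 4.4.** In the reference experiment, the hidden permutations are independent and uniform given the view. If the target's payload is instead drawn from $\sigma$, and $\ell=\sigma/\nu$, then the density of the view with respect to its reference law is
$$L=1+\sum_{j\text{ final}}q_j\,(\ell(Z_j)-1).\tag{7}$$

*Proof.* Each payload is shown at most once. So in the reference experiment, the joint probability of a view and a choice of permutations is a product of three kinds of factors: the probabilities of the legs, $\nu(Z_j)$ for each final handle, and $1/k!$ for each batch of size $k$. No factor depends on which permutations were chosen. This proves the first claim.

It follows that, given the view, a delivered target moves to a uniform handle of its batch. Hence handle $j$ carries the target with probability $q_j$. Drawing the target's payload from $\sigma$ multiplies the joint probability by $\ell(Z_j)$ if a final handle $j$ carries the target, and by $1$ if the target is dropped. Averaging over the permutations gives (7). ∎

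### 4.2 Removing the Adversary

Consider the protected onions with complete independent routes and no adversary.

**Definition 4.5 (Transfer scheme).** The target starts with weight $1$, and cover onions start with weight $0$. In round $t\ge1$, an onion located at $v\in H$ may give part of its weight to the cover onions that $v$ launches in round $t$. The amounts may be any function of all routes up to time $t$. No other transfers occur. We write $w_t(o)$ for the weight of onion $o$ after round $t$.

A transfer scheme exists only in the analysis. The next lemma shows that any one scheme bounds every adversary.

**Lemma 4.6.** For every transfer scheme, every ideal adversary and every $b\ge0$,
$$\mathbb E\sum_{j\text{ final}}(q_j-b)_+\ \le\ \mathbb E\sum_o(w_T(o)-b)_+ .$$

*Proof.* Run the reference experiment. Whenever a handle is dropped, extend the route of its onion to time $T$ by a fresh walk, which the adversary does not see. Each route is then continued with the law of the walk, independently of the past, whether or not its onion was dropped. So the completed routes are independent random walks, and we can run the transfer scheme on them.

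Index the extensions by the dropped handles. Their starting points are determined by the view. The factorization in Lemma 4.4 therefore shows that the permutations remain independent and uniform given both the view and the extensions.

For a handle $j$ emitted in round $t$ and carrying onion $o_j$, let $W_j=w_t(o_j)$. We prove by induction on $t$ that
$$q_j\le\mathbb E[W_j\mid\text{view}].\tag{8}$$
For the first handle, both sides equal $1$. Now consider the batch emitted by $v\in H$ in round $t\ge1$.

First, the total $W$ of the emitted handles is at least the total $W$ of the delivered handles. Indeed, an onion's weight does not change in the interior of a leg. At $v$, a delivered onion gives weight only to the new cover onions, which belong to the batch. Dropped onions can only add weight to the batch.

Second, the routes up to time $t$ are determined by the view, the extensions and the permutations of rounds before $t$. These also determine the set of onions in the batch and their weights $w_t$. The permutation at $v$ in round $t$ is uniform given all this. So $\mathbb E[W_j\mid\text{view}]$ is the same for every handle $j$ in the batch.

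Together with the induction hypothesis, these two facts give (8).

A final handle has $W_j=w_T(o_j)$, and distinct final handles carry distinct onions. The function $(\cdot-b)_+$ is increasing and convex, so (8) and Jensen's inequality complete the proof. ∎

**Lemma 4.7 (Spreading).** Assume (3), and let $b=2^{14}/(hNT)$. There is a transfer scheme with $\mathbb E\sum_o(w_T(o)-b)_+\le\delta$.

The proof is in Appendix A. The scheme repeatedly splits weight onto new cover onions. Whenever the moving weight is distributed roughly like $\pi$, the scheme also parks up to $b$ of it permanently on many new cover onions.

### 4.3 The Simulator

*Proof of Theorem 4.2.* By Lemma 4.3, it suffices to simulate the ideal view within total variation distance $\delta$.

The simulator receives a list $(S_1,\dots,S_M)$ and draws $\xi$ uniformly from $[0,1)$. It runs the ideal adversary and samples the legs itself. It assigns payloads by systematic sampling [10], as follows. Number the final handles $1,2,\dots$ in order of appearance, and put $r_j=\min(Mq_j,1)$. Handle $j$ is *selected* if the interval
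$$[\,r_1+\dots+r_{j-1},\ r_1+\dots+r_j\,)$$
contains a point of $\xi+\mathbb Z$. A selected handle receives the next unused entry of the list. Any other final handle receives a fresh sample from $\nu$. Since $\sum_jr_j\le M$, the list never runs out.

Suppose first that the list has law $\nu^{\otimes M}$. Then the simulated view has the reference law and is independent of $\xi$. Given the view, handle $j$ is therefore selected with probability $r_j$. Given the view and $\xi$, the unused entries still have law $\nu$.

The density of $\mathrm{Shuf}_M(\sigma,\nu)$ with respect to $\nu^{\otimes M}$ is $1+M^{-1}\sum_i(\ell(S_i)-1)$. Taking its conditional expectation given the view shows that, on input $\mathrm{Shuf}_M(\sigma,\nu)$, the simulated view has density
$$\widetilde L=1+\sum_{j\text{ final}}\min(q_j,1/M)\,(\ell(Z_j)-1).$$
Each $Z_j$ is drawn independently after $q_j$ is fixed, and $\mathbb E|\ell(Z_j)-1|\le2$. Also $1/M\ge b$. By (7) and Lemmas 4.6 and 4.7,
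$$\tfrac12\,\mathbb E|L-\widetilde L|\le\mathbb E\sum_{j\text{ final}}(q_j-b)_+\le\delta.$$
The simulator does not use $\sigma$, so one map works for every $x_u$. ∎

### 4.4 From the Reduction to Amplification

The remaining step is a concentration argument in the style of [3].

**Lemma 4.8.** Let $\sigma,\sigma'$ have densities $\ell,\ell'\le\Gamma$ with respect to $\nu$, and let $|\ell-\ell'|\le\Delta$. If $M\ge16\Gamma\Lambda$, then $\mathrm{Shuf}_M(\sigma,\nu)$ and $\mathrm{Shuf}_M(\sigma',\nu)$ satisfy the $(\varepsilon,\delta)$-privacy inequality in both directions, with
$$\varepsilon=4\sqrt{2\Delta\|\sigma-\sigma'\|_1\Lambda/M}+12\Delta\Lambda/M.$$

*Proof.* The likelihood ratio of a list is
$$1+\frac{\sum_i(\ell-\ell')(S_i)}{\sum_i\ell'(S_i)}.$$
Draw the list from $\mathrm{Shuf}_M(\sigma,\nu)$ and apply Fact 3.2 to its $M-1$ samples from $\nu$. The denominator is at least $(M-1)/2\ge M/4$, except with probability $\delta/2$.

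Under $\nu$, the function $\ell-\ell'$ is centered and has variance at most $\Delta\|\sigma-\sigma'\|_1$. The one sample from $\sigma$ contributes at most $\Delta$. So the numerator is at most $\sqrt{2M\Delta\|\sigma-\sigma'\|_1\Lambda}+3\Delta\Lambda$, except with probability $\delta/2$.

The ratio thus exceeds $e^\varepsilon$ with probability at most $\delta$. The other direction is symmetric. ∎

*Proof of Theorem 4.1.* (a) Apply Lemma 4.8 to $\sigma_x$ and $\sigma_{x'}$. Both give mass $\gamma$ to $\bot$, and $\nu(\bot)\ge1/2$. By (1) and (4),
$$\|\sigma_x-\sigma_{x'}\|_1\le2(1-\gamma),$$
and we may take
$$\Gamma=2e^{\varepsilon_0}cT/n,\qquad\Delta=2(e^{\varepsilon_0}-1)cT/n .$$
By (6), $\Gamma/M\le2^{17}e^{\varepsilon_0}/(hn)$ and $\Delta/M\le2^{17}(e^{\varepsilon_0}-1)/(hn)$. For large $C_1$ the lemma applies, and it gives the first bound in (5) with $\varepsilon\le1$. The second bound follows from $1-\gamma\le1-e^{-\varepsilon_0}$ and $e^{\varepsilon_0}\Lambda\le hn$.

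Post-processing by $\mathrm{Sim}$ preserves the privacy inequality. Applying Theorem 4.2 to both datasets gives an additive term of $(2+e^\varepsilon)\delta+\mathrm{negl}\le5\delta+\mathrm{negl}$.

(b) Let $K_1\sim\mathrm{Bin}(n,\gamma)$ count the clients whose signal is $\bot$. Let $K_2$ count the nonempty cover payloads; it is binomial with mean $\gamma n/2$. The multiset $\{\mathcal R(x_v)\}$ can be generated as the nonempty signals together with $K_1$ independent samples from $\omega/\gamma$. When $K_2\le K_1$, the curator holds exactly such a multiset after padding. Comparing both counts with $3\gamma n/4$ and using Fact 3.2,
$$\Pr[K_2>K_1]\le2e^{-\gamma n/32}\le\delta.\qquad∎$$

## 5 Subsampling and Shuffling

Wu et al. [6] showed that if each client takes part independently with probability $p$, the privacy parameter improves by a factor $\sqrt p$. The same gain holds against a malicious adversary.

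**Corollary 5.1 (Subsampling).** Let $\mathcal R$ be an $\varepsilon_0$-local randomizer with finite range. Let $\mathcal R_p$ output $\mathcal R(x)$ with probability $p$, and a new symbol $*$ otherwise. Assume (3) and $e^{\varepsilon_0}\Lambda\le phn/C_1$. Then $\mathcal A_{\rm cover}$ applied to $\mathcal R_p$ is $(\varepsilon,5\delta)$-private, with
$$\varepsilon=O\Big((1-e^{-\varepsilon_0})\sqrt{p\,e^{\varepsilon_0}\Lambda/(hn)}\Big).$$
If nobody deviates, its output with every $*$ removed is $\delta$-close to the multiset of reports of a Poisson sample of the clients.

*Proof.* The map $\mathcal R_p$ is an $\varepsilon_0$-local randomizer. Its blanket mass $\gamma_p$ satisfies $1-\gamma_p=p(1-\gamma)\le p(1-e^{-\varepsilon_0})$. Apply Theorem 4.1, using the first bound in (5). Its second term is within the stated bound because $e^{\varepsilon_0}\Lambda\le phn$. ∎

Theorem 4.2 does not require the signals to be locally private. This gives histograms whose error does not grow with $n$.

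**Corollary 5.2 (Histograms).** Let $\mathcal X=[k]$, $\varepsilon\in(0,1]$ and $\mu=C_1\Lambda/(h\varepsilon^2)$. Assume (3) and $k\mu\le cT$. Let $\sigma_x$ be the point mass at $x$, and let $\nu$ give mass $\mu/(cT)$ to each element of $[k]$ and the rest to $\bot$. Then $\mathcal A_{\rm cover}$ is $(\varepsilon,5\delta)$-private. If nobody deviates, each received count minus $\mu$ is an unbiased estimate of the true count, with standard deviation $O(\varepsilon^{-1}\sqrt{\Lambda/h})$.

*Proof.* Use Lemma 4.8 with $\Gamma=\Delta=cT/\mu$, then (6) and Theorem 4.2. The noise in each count is binomial with mean $\mu$. ∎

Here a lower bound on $h$ is also used to set $\mu$. For constant $h$, the error has the same order as that of the Gaussian mechanism run by a trusted curator.

## 6 Necessity of Cover Traffic

Let $\mathcal A_{\rm plain}$ be Algorithm 1 with payloads $\mathcal R(x_v)$ and no cover onions. This is the protocol of [5, 6] with onion encryption added. The following attack needs no view of, or control over, the links between honest clients.

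**Theorem 6.1 (Dropping defeats $\mathcal A_{\rm plain}$).** Fix $d\ge3$ and $\alpha,\beta,\zeta\in(0,1)$, and let $n$ be large enough. Consider the simple random walk on any $d$-regular graph with spectral gap at least $\alpha$. There are an honest client $u$ and a coalition of at most $\beta n$ clients that, for every $T$, identifies the report of $u$ with probability at least $1-\zeta$. The coalition sees only its own links and the curator's input, and deviates only by dropping packets.

For binary randomized response, this forces $\varepsilon\ge\varepsilon_0-o(1)$ as $\zeta,\delta\to0$. The coalition drops every onion except the one it is following. The density of other onions then decays exponentially, and the target can be recognized from its location alone. The proof is in Appendix B.

**Theorem 6.2 (Amount of cover).** Let $\pi$ be uniform. Modify Algorithm 1 so that client $v$ launches any fixed number $c_{v,t}$ of cover onions in round $t\in\{0,\dots,T\}$, with payloads independent of the data. Let $K=n^{-1}\sum_{v,t}c_{v,t}$. If the protocol is $(\varepsilon,\delta)$-private, even with no corrupted clients, then for all $x,x'$,
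$$\varepsilon+\delta+\mathrm{negl}\ \ge\ 2^{-K-1}\|\sigma_x-\sigma_{x'}\|_1 .$$

*Proof.* The adversary picks uniformly one packet sent by $u$ in round $0$, delivers it, and drops everything else. It repeats this at the recipient in each round, and ends with one payload.

The clients it visits form a walk $X_0=u,X_1,\dots,X_T$. The final payload is the signal of $u$ with probability
$$\mathbb E\prod_t\frac1{1+c_{X_t,t}}\ \ge\ 2^{-\mathbb E\sum_tc_{X_t,t}},$$
by $1+i\le2^i$ for integers $i\ge0$ and Jensen's inequality. Averaged over $u$, the expectation in the exponent equals $K$. So for some $u$ this probability is at least $2^{-K}$.

Otherwise the payload is independent of $x_u$. Its laws under $x$ and $x'$ are therefore at total variation distance at least $2^{-K-1}\|\sigma_x-\sigma_{x'}\|_1$. Privacy bounds this distance by $\varepsilon+\delta+\mathrm{negl}$. ∎

For a fixed nonconstant randomizer, achieving $\varepsilon,\delta\le n^{-\Omega(1)}$ thus requires $K=\Omega(\log n)$. Theorem 4.1 uses $K=T=O(\log n)$ on regular expanders when $h$ is constant and $\delta=n^{-O(1)}$.

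## 7 Related Works

**Shuffle Model.** Amplification by shuffling was developed in [1, 2, 3, 4], and the decomposition (1) is from [3]. Adding data-independent messages as noise, as in Corollary 5.2, is a known technique when the shuffler is trusted [11]. Network shuffling is due to Liew et al. [5]. The plan of analyzing it by reduction to a trusted shuffler, and its combination with Poisson sampling, come from Wu et al. [6].

Gordon et al. [12] replace the shuffler by onion routing on a complete network, and their main analysis concerns semi-honest coalitions. Balle, Bell and Gascón [13] obtain amplification with an untrusted server by having committees of clients shuffle blocks of ciphertexts. General secure computation can also implement a shuffler with abort. Our protocol uses no committees or proofs, and it only forwards packets along the edges of the given graph.

**Active Attacks on Mix Networks.** Layered encryption goes back to Chaum [14], and a formal treatment is in [15]. Isolating a message by suppressing the others is the classical blending attack, and inserting dummy messages at mixes is a classical defence [16]. Theorems 6.1 and 6.2 are versions of that attack.

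Vuvuzela [17] proves differential privacy from cover traffic on a single chain of servers, each of which handles all the messages. Stadium [18] and Karaoke [19] spread the load over many servers, and they verify that the noise has not been discarded. Theorem 4.2 shows that for private data collection this verification is unnecessary if cover is launched in every round.

Ando, Lysyanskaya and Upfal [20, 21] handle active adversaries on complete networks with checkpoint onions and aborts, and they prove lower bounds on the number of onions. Ando, Lynn, Lysyanskaya and Upfal [22] study anonymity on expander networks against passive and active adversaries. These works hide who communicates with whom for arbitrary messages, which our protocol does not do. To our knowledge, the amplification bound of [4] had not been obtained for random walks on general graphs with malicious clients.

## Appendix A: Proofs for Section 4

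### Proof of Lemma 4.3

Modify the real execution as follows. Whenever building a protected onion calls for an encryption under an honest key, encrypt a string of zeros of the same length. Record the key, the ciphertext and the intended plaintext in a table. An honest client looks up each received ciphertext under its own key, and decrypts only if the ciphertext is absent from the table.

IND-CCA2 security extends to many keys and many challenges [23], so this changes the output probability negligibly. The reduction builds each protected onion from the inside out with its left-or-right oracle. It answers table ciphertexts by lookup and all other ciphertexts with its decryption oracle.

A table ciphertext is now independent of the packet it stands for. We may therefore postpone generating that packet until an honest client accepts the ciphertext. This postpones the next leg of the route, together with the next table ciphertext or the payload. By the Markov property, the leg has the law used in the ideal experiment. Postponement matters only if a table ciphertext equals a string that occurred independently of it. That has negligible probability, because the ciphertexts of a secure scheme are unpredictable.

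By the round label and the removal of duplicates, a table ciphertext is accepted by only one client, in only one round, and at most once. Each protected packet that an honest client sends is a randomized function of the public keys, its leg and, if the leg is final, its payload.

An ideal adversary can now emulate this execution. It generates the honest keys and builds the protected packets from the legs and payloads it is shown. It delivers a handle exactly when the corresponding table ciphertext reaches the right client in the right round. It creates the signal onions of the other honest clients and processes all non-table ciphertexts itself. It inserts the resulting packets at uniformly random positions in each batch. None of this uses $x_u$. ∎

### Proof of Lemma 4.7

Set
$$\eta=\alpha h/2^{12},\qquad\kappa=\eta h/16=\alpha h^2/2^{16}.$$

Some honest clients may lie deep inside the corrupted region, where weight placed on a new onion would stay concentrated for a long time. We first discard such clients, in the spirit of expander pruning [24].

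**Claim A.1.** There are a set $A\subseteq H$ with $\pi(A)\ge h/2$ and a function $\phi\ge0$ with $\|\phi\|\le1/\kappa$ such that, for $g=1-\eta1_A$ and $\psi=1+P\phi$,
$$g\psi=(1-\kappa)\phi\ \text{ everywhere},\qquad\psi\le2/\kappa\ \text{ on }A.$$

*Proof.* Take any $A\subseteq H$ with $\pi(A)\ge h/2$, and regard $g$ as a multiplication operator. For a function $f$, write $Pf=\langle f\rangle+f_0$. We have $g^2\le g$ and $(Pf)^2\ge\langle f\rangle^2/2-f_0^2$. With (2) and $\eta\le\alpha$, this gives
$$\|gPf\|^2\le\Big(1-\frac{\eta h}4\Big)\langle f\rangle^2+(1+\eta)(1-\alpha)^2\operatorname{Var}f\le\Big(1-\frac{\eta h}4\Big)\|f\|^2 .$$
So $gP$ and its adjoint $Pg$ have operator norm at most $1-2\kappa$. Define
$$\psi_A=\sum_{i\ge0}(1-\kappa)^{-i}(Pg)^i1,\qquad\phi_A=\frac{g\psi_A}{1-\kappa}.$$
Then $\psi_A=1+P\phi_A$, $\|\psi_A\|\le(1-\kappa)/\kappa$ and $\|\phi_A\|\le1/\kappa$. By (2),
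$$\alpha\operatorname{Var}\psi_A\le\alpha\operatorname{Var}\phi_A\le\|\phi_A\|^2-\|\psi_A-1\|^2\le\big((1-\kappa)^{-2}-1\big)\|\psi_A\|^2+2\|\psi_A\|\le\frac5\kappa .$$
Since $\langle\psi_A\rangle\le1/\kappa$, Chebyshev's inequality gives $\pi\{\psi_A>2/\kappa\}\le5\kappa/\alpha\le h/2$. Hence the set
$$\Phi(A)=\{v\in H:\psi_A(v)\le2/\kappa\}$$
again has mass at least $h/2$.

Shrinking $A$ increases $\psi_A$ pointwise, so $\Phi$ is monotone. The sequence $H\supseteq\Phi(H)\supseteq\Phi^2(H)\supseteq\cdots$ therefore reaches a fixed point. This fixed point has all the stated properties. ∎

**The scheme.** Each onion's weight has an *active* part $a_o$ and a *parked* part. Parked weight never moves to another onion. The target's weight starts active.

If the onions are at positions $X^o$, define
$$m=\sum_oa_o,\qquad f(v)=\frac1{\pi_v}\sum_{o:X^o=v}a_o,\qquad D=\operatorname{Var}f,\qquad\Psi=N\sum_oa_o^2\,\phi(X^o).$$
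Note that $\langle f\rangle=m$. Each round $t=1,\dots,T-1$ begins with the onions at their time-$t$ positions and has three steps.

1. *Park.* If $D\ge hm^2/16$, do nothing. Otherwise put $s=\min(m/2,Nb)$. At each $v\in A$ with $f(v)\ge m/2$, remove active weight $\pi_vs$ from the onions present, in proportion to their active weights. Park it in equal shares on the $c_v$ new cover onions.
2. *Split.* At each $v\in A$, every onion that arrived gives a fraction $\eta$ of its active weight to the new cover onions. They share it equally, as active weight.
3. *Move.* Every onion takes the next step of its route.

No transfers occur in round $T$. This is a transfer scheme. An onion receives parked weight only at its launch, and the amount is $\pi_vs/c_v\le b$. Hence
$$\sum_o(w_T(o)-b)_+\le m_T,$$
where $m_T$ is the active weight at the start of round $T$. It remains to show that $\mathbb Em_T\le\delta$.

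**Splitting and moving.** Define
$$F=\|f\|^2+\Psi+m^2/h=D+\Psi+(1+1/h)\,m^2.$$
Start from any state. Let $a'_o$ be the active weights after splitting, and let $f',\Psi',F'$ be the values after moving. Splitting does not change $f$, and neither step changes $m$.

The onions move independently, and a unit point mass has a density of squared norm at most $N$. Therefore
$$\mathbb E\|f'\|^2\le\|Pf\|^2+N\sum_o(a_o')^2,\qquad\mathbb E\Psi'=N\sum_o(a_o')^2\,(P\phi)(X^o).$$
Adding these and using (2),
$$\mathbb E\big[\|f'\|^2+\Psi'\big]\le\|f\|^2-\alpha D+N\sum_o(a_o')^2\,\psi(X^o).$$

In the last sum, the old onions contribute at most $(1-\kappa)\Psi$, because $g^2\psi\le(1-\kappa)\phi$. The new onions contribute
$$\sum_{v\in A}Nc_v\Big(\frac{\eta\pi_vf(v)}{c_v}\Big)^2\psi(v)\le\frac{2\eta^2}\kappa\langle1_Af^2\rangle\le\frac{64\eta}h\,(D+hm^2).$$
Here we used $c_v\ge N\pi_v$, $f^2\le2(f-m)^2+2m^2$ and $\pi(A)\le h$. Since $\kappa+64\eta/h\le\alpha/2$ and $\kappa(1+1/h)\le\eta$, we obtain
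$$\mathbb EF'\le(1-\kappa)F-\frac\alpha2D+65\eta m^2.\tag{9}$$

**A full round.** Let $\theta=260\eta/(Nb)$ and $U=Fe^{\theta m}$. We claim that, from any state, one round multiplies the expectation of $U$ by at most $e^{-\kappa}$.

Suppose $D\ge hm^2/16$. Nothing is parked, and $\alpha D/2\ge\alpha hm^2/32\ge65\eta m^2$. The claim follows from (9).

Suppose instead that $D<hm^2/16$. Chebyshev's inequality gives $\pi\{f<m/2\}\le h/4$. Parking therefore takes place on a set of mass at least $h/4$, and it lowers $m$ by some $R\ge sh/4$. It does not increase $\|f\|^2$ or $\Psi$, so it lowers $F$ by at least $mR/h$. Applying (9) to the state after parking,
$$\mathbb EF'\le(1-\kappa)\Big(F-\frac{ms}4\Big)+65\eta m^2.$$

- If $s=m/2$, the right side is at most $(1-\kappa)F$, because $65\eta\le(1-\kappa)/8$. The factor $e^{\theta m}$ does not increase.
- If $s=Nb$, the right side is at most $e^{-\kappa+65\eta h}F$, because $m^2\le hF$. The factor $e^{\theta m}$ is multiplied by $e^{-\theta R}\le e^{-65\eta h}$.

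This proves the claim.

**Conclusion.** At the start of round $1$ there is one onion, of active weight $1$. We have $\max\phi\le\sqrt N\|\phi\|\le\sqrt N/\kappa$ and $1/h\le N$. So at that time $U\le3N^{3/2}e^\theta/\kappa$.

The choice of $b$ gives $\theta=260\eta hT/2^{14}\le\kappa T/2$. Since $m^2\le U$,
$$\mathbb Em_T^2\le e^{-\kappa(T-1)}\cdot\frac{3N^{3/2}e^{\theta}}\kappa\le\frac{4N^{3/2}}\kappa\,e^{-\kappa T/2}.$$
Finally, $1/\kappa\le2^{16}N^2/\alpha$. Under (3) with $C_0$ large, the right side is therefore at most $\delta^2$, and $\mathbb Em_T\le\delta$. ∎

## Appendix B: Proofs for Section 6

### Proof of Theorem 6.1

Let $B_0$ be any set of $\lceil\beta n/2\rceil$ clients. Put $r=1-\alpha\beta/2$ and $k_t=\lceil\sqrt t\rceil$. Let $X^v$ be the route of the onion of client $v$, extended to an infinite walk. For large $t$, define two bad events.

- $E_t$: the route $X^u$ avoids $B_0$ at all times $t-k_t,\dots,t-1$.
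- $E'_t$: for some $v\ne u$, the route $X^v$ avoids $B_0$ at times $1,\dots,t-1$, and $\mathrm{dist}(X^v_t,X^u_t)\le2k_t$.

Choose $u$ uniformly at random. Fact 3.1 gives $\Pr[E_t]\le r^{k_t}$.

For $E_t'$, take a union bound over $v\neq u$, and add the term $v=u$ with an independent copy of that route. The expected number of routes that avoid $B_0$ at times $1,\dots,t-1$ is at most $nr^{t-1}$. The position $X^u_t$ is uniform, and a ball of radius $2k_t$ has at most $d^{2k_t+1}$ vertices. So $\Pr[E'_t]\le d^{2k_t+1}r^{t-1}$.

Both bounds are summable in $t$. Choose $t_0=t_0(d,\alpha,\beta,\zeta)\ge4$ so that their total over $t>t_0$ is at most $\zeta/3$. At least $n/3$ clients lie outside $B_0$. Hence for some fixed $u\notin B_0$, with probability at least $1-\zeta$, no bad event occurs at any time $t>t_0$.

Corrupt $B_0$ and the ball of radius $t_0$ around $u$, except $u$ itself. For large $n$, this is at most $\beta n$ clients. They drop every onion, including their own, except the one that they take to be the target.

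Up to round $t_0$, the coalition follows the target exactly. The target stays in the ball, corrupted relays decrypt their own layers, and no other onion ever reaches $u$.

In a round $t>t_0$, let $z$ be the last corrupted relay that handled the target. The coalition takes an arriving onion to be the target if and only if it arrives within distance $k_t$ of $z$.

Suppose no bad event occurs. We show by induction on $t$ that this rule is correct. Since $E_t$ fails, the target was at $z$ at most $k_t$ rounds earlier, so it is now within distance $k_t$ of $z$. Any other surviving onion has avoided $B_0$ at times $1,\dots,t-1$. If it were within distance $k_t$ of $z$, it would be within distance $2k_t$ of the target, and $E'_t$ would occur.

In round $T$, the curator sees which client submits each report. The same rule then identifies the report of $u$. ∎
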